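# Kuratowski Inequalities and Maximum Planar Subgraphs: A Tight Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

Jünger and Mutzel proved that every subdivision of $K_5$ or $K_{3,3}$ in a graph gives a facet of its planar subgraph polytope. We show that these Kuratowski inequalities and the trivial bounds imply all other facets up to a logarithmic factor, where the error is measured in the weight of the deleted edges. If a valid inequality with nonnegative integer coefficients demands the deletion of weight $r$, then the Kuratowski inequalities already force the fractional deletion of weight $\Omega(r/\log(r+2))$. For arbitrary nonnegative weights on a graph with $n$ nodes the factor is $O(\log n)$.

Both bounds are best possible up to a constant. For fixed $\varepsilon>0$, the worst case remains $\Omega(\log n)$ even if all valid inequalities with $r\le n^{1-\varepsilon}$ are added. The proof gives a deterministic polynomial time $O(\log n)$-approximation for deleting edges, or nodes, of minimum weight so that a planar graph remains.

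**Key words:** Maximum planar subgraph, Kuratowski inequalities, facets, integrality gap, planarization

## 1. Introduction

A set of edges of a graph $G=(V,E)$ is called planarizing if its removal leaves a planar graph. By Kuratowski's Theorem this means that it meets every subdivision of $K_5$ and $K_{3,3}$ in $G$. Given nonnegative edge weights, a planarizing set of minimum weight is the complement of a maximum planar subgraph, and finding one is NP-hard.

Jünger and Mutzel [JM96] studied the convex hull of the planar subgraphs of $G$. Their central theorem says that, for the edge set $F$ of any subdivision of $K_5$ or $K_{3,3}$ in $G$, the Kuratowski inequality $x(F)\le |F|-1$ defines a facet. They found several other classes of facets, and Hicks [H08] added more. Chimani and Wiedera [CW18] strengthened the relaxation by variables for cycles. So no Kuratowski inequality can be omitted, and other inequalities are needed as well. These results do not say how much is lost by using the Kuratowski inequalities alone.

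This question is closely related to approximation. For unweighted graphs with $n$ nodes and maximum degree $d$, Chuzhoy, Makarychev and Sidiropoulos [CMS11] approximate the minimum planarizing set within $O(d\sqrt{n\log n})$. For bounded degree, Chekuri and Sidiropoulos [CS13] obtain a factor polynomial in the optimum and in $\log n$. For unweighted node deletion, Kawarabayashi and Sidiropoulos [KS17] obtain a factor $O(n^\varepsilon)$ in polynomial time, and a polylogarithmic factor in time $n^{O(\log n/\log\log n)}$. We know of no published polylogarithmic bound for the Kuratowski relaxation, and of no published polynomial algorithm with such a guarantee.

We determine the worst case strength of the Kuratowski inequalities up to a constant: their integrality gap for minimum weight planarizing sets is $\Theta(\log n)$. The upper bound also holds for each facet separately, with $n$ replaced by the weight whose deletion the facet demands.

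The proof reads a fractional solution as a length function under which all short subgraphs are planar. It then follows the cycle-by-cycle planarity test of Auslander and Parter [AP61], deleting a little at each stage. Recursive cutting of this kind usually loses a further factor $\log\log n$, as in Seymour's method [S95]. We avoid that loss by using the planarity of short subgraphs in the cost analysis too.

In section 2 we state the polyhedral results, give the lower bound, and prove the upper bound. Section 3 contains the algorithm and a consequence for graph drawing.

## 2. The Kuratowski Relaxation of the Planar Subgraph Polytope

We write $x(F)=\sum_{e\in F}x_e$, and $G[U]$ for the subgraph induced by a node set $U$. A subdivision of $K_5$ or $K_{3,3}$ in $G$ is a **Kuratowski subgraph**. All constants hidden in $O(\cdot)$ are absolute.

### 2.1 Inequalities and their defect

Let $G$ be a simple graph. The polytope $\mathcal{PLS}(G)$ is the convex hull of the incidence vectors of its planar edge sets. The **Kuratowski relaxation** is
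$$\mathcal{KR}(G)=\{x\in[0,1]^E \mid x(F)\le |F|-1 \text{ for the edge set } F \text{ of every Kuratowski subgraph}\}.$$
Subgraphs of planar graphs are planar. Hence every facet of $\mathcal{PLS}(G)$ other than $x_e\ge0$ can be written as
$$c^Tx\le c(E)-r \quad\text{with nonnegative integers } c_e \text{ and } r. \tag{1}$$
We call $r$ the **defect** of (1). The inequality is valid exactly if every planarizing set has $c$-weight at least $r$.

A valid inequality of defect 1 has a nonplanar support, so it is the sum of a Kuratowski inequality and bounds $x_e\le1$. Thus Theorem 2 of [JM96] identifies the facets of defect 1. Our main result says that they control the facets of every defect.

**Theorem 1 (Strength of the Kuratowski inequalities)** *There is a constant $\gamma$ such that the following holds for every graph $G$ on $n\ge2$ nodes and every $\bar x\in\mathcal{KR}(G)$.*

*(a) If (1) is valid for $\mathcal{PLS}(G)$, then*
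$$c^T\bar x\le c(E)-\frac{r}{\gamma\ln(r+2)}.$$

*(b) The point $\hat x$ given by $\hat x_e=\max\{0,\,1-(1-\bar x_e)\gamma\ln n\}$ lies in $\mathcal{PLS}(G)$.*

Before proving this, we show that neither logarithm can be improved. We use the familiar local sparsity of random graphs (compare [ABLT06]).

**Theorem 2** *Let $0<\varepsilon<1$. For all sufficiently large $n$ there are a graph $G$ on $n$ nodes and a point $\bar x\in[0,1]^E$ with the following properties. The point satisfies every valid inequality (1) of defect at most $n^{1-\varepsilon}$. The inequality $x(E)\le|E|-n$ is valid, but*
$$\bar x(E)\ge |E|-\frac{240\,n}{\varepsilon\ln n}.$$

**Proof.** Put $\eta=20/(\varepsilon\ln n)$ and $N=n^{1-\varepsilon/2}$. Choose each edge independently with probability $10/n$. For $s\le N$ and large $n$, the expected number of $s$-sets inducing at least $(1+\eta)s$ edges is at most
$$(en/s)^s(5es/n)^{(1+\eta)s}=\bigl(5e^2(5es/n)^\eta\bigr)^s\le(10e^{-8})^s.$$
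The sum over $s\ge1$ is less than $1/100$. The expected number of cycles with at most $1/\eta$ edges is at most $2\cdot10^{1/\eta}=o(n)$. Deleting an edge from each such cycle, we obtain with positive probability a graph with $4n\le|E|\le6n$ which has neither such sets nor such cycles. By Euler's formula, $x(E)\le|E|-n$ is valid.

Let $\bar x_e=1-2\eta$ for all $e$. This gives the stated bound on $\bar x(E)$. A set of $s$ nodes with $1\le s\le N$ induces edges of total $\bar x$-value at most $s-1$. This is clear if it induces a forest. Otherwise $s>1/\eta$, and the value is at most $(1-2\eta)(1+\eta)s\le s-1$. Together with nonnegativity these inequalities describe the convex hull of the forests [E71]. So $\bar x$ satisfies every valid inequality whose support touches at most $N$ nodes.

If the support of (1) touches more than $N$ nodes, then $c(E)\ge N/2$. In that case $c(E)-c^T\bar x\ge\eta N\ge n^{1-\varepsilon}$. □

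### 2.2 Lengths, volumes and compact sets

It is convenient to delete nodes rather than edges. Let every node $v$ have a **length** $\ell_v\in[0,1]$ and a **weight** $w_v\ge1$. The length of a subgraph is the sum of the lengths of its nodes. The **volume** of a node set is $\mu(U)=\sum_{v\in U}w_v\ell_v$, so that $\mu(U)\ge\ell(U)$. We write $\ln^+t=\ln\max\{1,t\}$.

**Theorem 3** *Suppose that*
$$G[S]\text{ is planar for every } S\subseteq V \text{ with } \ell(S)\le10^4. \tag{H}$$
*Let $M=\mu(V)$. Then there is a set $X$ of nodes of positive length such that $G-X$ is planar and $w(X)=O(M(1+\ln^+M))$.*

We assume (H) until Theorem 3 is proved. We add parallel copies of edges whenever convenient, which affects neither planarity nor lengths. In particular, a doubled edge may serve as a cycle with two nodes.

Let $d_U(u,v)$ be the minimum length of a $u$–$v$ path in $G[U]$, both ends included. Put
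$$\operatorname{ball}_U(z,t)=\{v\in U\mid d_U(z,v)\le t\},\qquad b(U)=\max_{z\in U}\mu(\operatorname{ball}_U(z,6)).$$
A set $K$ is **compact** if $K=\operatorname{ball}_K(z,7)$ for some $z\in K$. We fix one such **center** $z$ for every compact set. Throughout, $\delta=14$. Any two nodes of a compact set are joined inside it by a path of length at most $\delta$.

A **potential** on $U$ is a function $f:U\to[0,\infty]$ with $f(v)\le f(u)+\ell_v$ for all adjacent $u,v\in U$. A node $v$ is **below** a threshold $t$ if $f(v)\le t$, it is **above** $t$ if $f(v)-\ell_v>t$, and otherwise it is **cut** by $t$. Let $X_t$ be the set of nodes cut by $t$. No edge joins a node below $t$ to a node above $t$.

The thresholds cutting $v$ form a half-open interval of length at most $\ell_v$. Hence $\int w(X_t)\,dt\le\mu(U)$. Likewise, a randomly shifted grid of thresholds with spacing $\omega$ cuts $v$ with probability at most $\ell_v/\omega$. Every node that we delete will be cut by some threshold, and therefore has positive length.

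The first lemma is region growing [GVY96], with the center chosen as by Bartal [B04].

**Lemma 1** *Every $U\subseteq V$ can be partitioned into a set $X$ and a family $\mathcal K$ of pairwise nonadjacent compact sets such that*
$$w(X)\le\mu(X)\ln^+\mu(U)+\sum_{K\in\mathcal K}\mu(K)\bigl(\ln^+\mu(U)-\ln^+b(K)\bigr).$$

**Proof.** Let $U'$ be the part of $U$ not yet assigned. Choose $z$ attaining $b(U')$ and use the potential $d_{U'}(z,\cdot)$. Put $K_t=\operatorname{ball}_{U'}(z,t)$ and $g(t)=\int_0^tw(X_s)\,ds$. Then $\mu(K_t)\le g(t)\le\mu(K_t\cup X_t)$.

If $X_6$ is empty, take $t=6$. Otherwise $K_6$ contains a path of length greater than 5, so $g(6)\ge b(U')\ge1$. Since $\int_6^7g'/g=\ln(g(7)/g(6))$, some $t\in[6,7]$ satisfies
$$w(X_t)\le\mu(K_t\cup X_t)\bigl(\ln^+\mu(U)-\ln^+b(U')\bigr).$$
Put $K_t$ into $\mathcal K$, add $X_t$ to $X$, and repeat. As $b(K_t)\le b(U')$, summation gives the claim. □

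The bound in Lemma 1 involves $b(K)$, which may be far smaller than $\mu(K)$. The next lemma makes these bounds telescope nevertheless. It adapts the argument of Klein, Plotkin and Rao [KPR93] to a graph in which only short minors are excluded.

**Lemma 2** *Let $B_0\supseteq B_1\supseteq B_2\supseteq B_3$ be compact sets with centers $z_i$. Suppose that $d_{B_i}(z_i,\cdot)$ varies by at most 1 on $B_{i+1}$ for $i=0,1,2$. Then $\mu(B_3)\le74\,b(B_0)$.*

**Proof.** Let $S$ be a maximal subset of $B_3$ whose distinct nodes have $d_{B_0}$-distance greater than 6. The balls of radius 6 in $B_0$ around the nodes of $S$ cover $B_3$. So it suffices to show $|S|\le74$.

For $v\in S$ let $D_v=\operatorname{ball}_{B_0}(v,2)$. For $i=0,1,2$ let $Q_{iv}$ be a shortest $z_i$–$v$ path in $G[B_i]$. If a node $u$ of $Q_{iv}$ lies in $B_{i+1}$, then the subpath from $u$ to $v$ has length at most $1+\ell_u\le2$. Therefore
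$$V(Q_{iv})\cap B_{i+1}\subseteq D_v. \tag{2}$$

A path in $G[B_0]$ between two different sets $D_v$ has length greater than 2, and greater than 1 without its first node. So these sets are disjoint, and each $Q_{iv}$ meets at most seven of them. Draw an arc from $v$ to $v'\ne v$ if some $Q_{iv}$ meets $D_{v'}$. All outdegrees are at most 18, so the underlying graph is 37-colorable. If $|S|\ge75$, there are thus three nodes $v_1,v_2,v_3\in S$ with no arc between them.

No $z_i$ lies in a set $D_{v_j}$, since $z_i$ is on all three paths $Q_{iv_1},Q_{iv_2},Q_{iv_3}$. Let $T_i$ be the union, over $j$, of the part of $Q_{iv_j}$ before its first node in $D_{v_j}$. Then $T_i$ is connected, avoids the three sets $D_{v_j}$, and is adjacent to each of them. By (2) it lies in $B_i\setminus B_{i+1}$, so $T_0,T_1,T_2$ are disjoint.

In each $D_{v_j}$ join the three entry nodes to $v_j$ by shortest paths. We obtain a $K_{3,3}$-minor in a subgraph of length at most $9\cdot7+9\cdot2$, contrary to (H). □

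### 2.3 Drawing inside a cycle

Let $C$ be a cycle and $U$ a node set disjoint from it. The neighbors of $U$ on $C$ are its **attachments**. Consider the graph formed by $C$, $G[U]$ and the edges between $U$ and $C$. We call $U$ **flat** in $C$ if this graph can be drawn without crossings in a closed disc bounded by $C$.

Two disjoint connected sets **overlap** if they have three common attachments, or if there are four distinct nodes which, in their order on $C$, are alternately attachments of the first and of the second set. We use two classical facts about the bridges of a cycle ([AP61]; see also [E79, Chapter 7]).

- A connected set is flat if and only if the graph above is planar.
- An arbitrary set is flat if and only if all its components are flat and no two of them overlap.

An overlap involves at most three attachments of each set. So two overlapping compact sets contain overlapping connected subsets, each of length at most $2\delta$.

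**Lemma 3** *Let $B$ be a compact set disjoint from a cycle $C$ with $\ell(C)\le220\delta$. Then every $S\subseteq B$ with $\ell(S)\le200\delta$ is flat in $C$. In particular, two disjoint nonadjacent compact subsets of $B$ do not overlap.*

**Proof.** Any one or two components of $G[S]$ lie in a connected subset of $B$ of length at most $201\delta$. This subset is flat by (H), because $421\delta\le10^4$. Hence the components of $G[S]$ are flat and no two overlap. The last statement follows from the preceding remark. □

We next describe how to sweep along a path. The construction resembles region growing for 2-route cuts [BC10].

Let $I=(p_0,e_1,p_1,\dots,e_k,p_k)$ be a path, running from left to right, and let $U$ be a node set disjoint from it. Form a digraph on $U\cup\{e_1,\dots,e_k\}$, in which each $e_i$ has length 0, with the following arcs:

- both directions of every edge of $G[U]$;
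- $(e_{i+1},e_i)$ for $1\le i<k$;
- $(e_i,u)$ if $u\in U$ is adjacent to $p_{i-1}$, and $(u,e_i)$ if $u\in U$ is adjacent to $p_i$.

The **sweep function** $f$ is the length of a shortest directed path from $e_1$. It is a potential on $U$, and $0=f(e_1)\le\dots\le f(e_k)$. For $t\ge0$ let $h(t)$ be the largest index $h$ with $f(e_h)\le t$.

**Lemma 4** *Let $t\ge0$ and $h=h(t)$.*

*(a) No node of $U$ below $t$ has a neighbor on $I$ to the right of $p_h$. No node of $U$ above $t$ has a neighbor on $I$ to the left of $p_h$.*

*(b) If $h\ge2$, there are disjoint paths $R_1,\dots,R_m$ in $G[U]$, where $R_j$ leads from a neighbor of $p_{\alpha_j}$ to a neighbor of $p_{\beta_j}$, such that*
$$\alpha_1=0,\qquad\beta_m=h,\qquad\alpha_j<\alpha_{j+1}<\beta_j<\beta_{j+1},\qquad\beta_j\le\alpha_{j+2}$$
*whenever the indices exist, and*
$$\ell(R_i\cup\dots\cup R_j)\le f(e_{\beta_j})-f(e_{\alpha_i+1})\quad\text{for } i\le j. \tag{3}$$

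**Proof.** Part (a) is immediate from the definition of the arcs.

For (b), take a shortest directed path from $e_1$ to $e_h$. It visits no $e_i$ with $i>h$. Each of its maximal subpaths in $U$ is entered from some $e_{\alpha+1}$ and left to some $e_\beta$. Say that this subpath covers the nodes $p_i$ with $\alpha<i<\beta$. Each of $p_1,\dots,p_{h-1}$ is covered, because the directed path must leave $\{e_1,\dots,e_i\}$ for an edge of larger index.

A minimal covering family of subpaths, sorted by $\alpha$, has the stated order. The length of $R_j$ is that of the interval $[f(e_{\alpha_j+1}),f(e_{\beta_j})]$. These intervals have disjoint interiors, and their ends are nondecreasing in $j$. This gives (3). □

Such a family of paths is known as a **vine** and goes back to Dirac [D52]. We call $p_{\alpha_j}$ and $p_{\beta_j}$ the **feet** of $R_j$. Join each $R_j$ to its feet, and delete from $p_0\dots p_h$ the edges and inner nodes between $p_{\alpha_{j+1}}$ and $p_{\beta_j}$ for all $j<m$. The result is a cycle through $e_1$ and $e_h$.

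An **ear** of a cycle $C$ is a path $P$ which has its two distinct ends, and nothing else, in common with $C$. Let $P^\circ$ be its set of inner nodes. The ends divide $C$ into arcs $A_1,A_2$, and we put $C_i=P\cup A_i$. The following lemma distributes compact sets over the two sides of an ear. A set containing most of the volume pays only a constant times its own volume.

**Lemma 5** *Let $P$ be an ear of $C$. Let $\mathcal K$ be a family of pairwise disjoint and nonadjacent compact sets outside $C\cup P$, with union $U$. Suppose that*
$$P^\circ\cup S\text{ is flat in } C \text{ for every } S\subseteq U \text{ with } \ell(S)\le100\delta. \tag{4}$$
*Then for each $K\in\mathcal K$, one of $C_1,C_2$ contains all neighbors of $K$ on $C\cup P$. Fix any such cycle $C_K$. There is a set $Y\subseteq U$ with*
$$w(Y)=O\Bigl(\sum_{K\in\mathcal K}\mu(K)\bigl(1+\ln^+\mu(U)-\ln^+\mu(K)\bigr)\Bigr)$$
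*and the following property: if $K'\subseteq K\setminus Y$ is flat in $C_K$ for every $K\in\mathcal K$, then $P^\circ\cup\bigcup K'$ is flat in $C$.*

**Proof.** Consider the edges outside $P$ which join $P^\circ$ to $C\cup P$. Subdivide each by a node of length 0, and add this node to $\mathcal K$ as a singleton. This preserves (4). The new members are flat and will never be cut.

In this proof attachments are taken on $C\cup P$. In a drawing as in (4), the ear divides the disc into two **sides**, bounded by $C_1$ and $C_2$. Each component of $G[S]$ lies on one side. Hence no member of $\mathcal K$ is attached to inner nodes of both $A_1$ and $A_2$, which proves the first claim.

A member has **type** $i$ if it is attached to an inner node of $A_i$, and is **local** otherwise. By (4), two members of type $i$ do not overlap on $C_i$.

The **span** of a connected subset of a local member is the subpath of $P$ between its extreme attachments. The set **spans** the inner nodes of this subpath. A nonlocal member is said to span all nodes of $P$. One set **enters** another if it has an attachment spanned by the other. Two sets, at least one of them local, **conflict** if each enters the other. Comparing extreme attachments shows that they conflict exactly if they overlap on a cycle $C_i$ containing the attachments of both.

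*Step 1: A hierarchy of tasks.* A **task** $(I,\mathcal G)$ consists of a subpath $I=p_0\dots p_k$ of $P$ and a nonempty family $\mathcal G$ of local members. Each member must have at least two attachments, all on $I$, and every inner node of $I$ must be spanned by a member of $\mathcal G$.

If only the last condition fails, we cut the path at all unspanned nodes. This splits the family into tasks with edge-disjoint paths. The top tasks arise in this way from $P$ and all local members with at least two attachments.

Consider a task, and let $f$ be the sweep function of $I$ and $\bigcup\mathcal G$. It is finite, since all inner nodes are spanned. For $K\in\mathcal G$ let $\varphi(K)$ be the value of $f$ on the first edge of its span. A directed path can enter $K$ only from this edge or a later one. Since $K$ is compact, we get
$$f(e),\ f(v)-\ell_v,\ f(v)\in[\varphi(K),\varphi(K)+\delta] \tag{5}$$
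for all edges $e$ of the span of $K$ and all $v\in K$.

Call the task **special** if some member has exactly the attachments $p_0,p_k$. Then let its vine be a single path through that member with feet $p_0,p_k$. Otherwise $k\ge2$, and we take the vine of Lemma 4 with $h=k$.

The members containing a path of the vine are the **leaders** of the task. Mark all their attachments. The marked nodes divide $I$ into segments. A member which is not a leader and has all its attachments in one segment is passed to that segment. There the passed members are split into child tasks as above. All other members are **settled** at the present task. Each task settles a member, so the hierarchy is finite. It has two properties.

(A) *A member settled at a task is a leader or conflicts with a leader.*

Suppose that $K$ violates this. It spans a marked node, so the task is not special and some leader $L$ enters $K$. As $K$ does not enter $L$, the span of $L$ lies in the span of $K$. Thus every leader entering $L$ also enters $K$. The leaders of consecutive vine paths are equal or conflict, so all leaders enter $K$. Therefore $K$ enters no leader. But every inner node of $I$ is spanned by a leader. So the attachments of $K$ are $p_0,p_k$, and the task is special, a contradiction.

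(B) *Let $K$ be nonlocal or settled at a proper ancestor of $(I,\mathcal G)$. If an inner node $p$ of $I$ is an attachment of $K$, then $K$ conflicts with every $L\in\mathcal G$ spanning $p$.*

This is clear if $K$ is nonlocal. Otherwise $p$ lies inside a segment of the ancestor. So $K$ was not a leader there, and it has an attachment $p'$ outside that segment, hence outside $I$. Some attachment of $L$ lies strictly between $p$ and $p'$, so $L$ enters $K$.

*Step 2: The set $Y$.* In each task let $\varphi_0$ be a median of the values $\varphi(K)$, weighted by volume and chosen among these values. Call $K$ **central** if $|\varphi(K)-\varphi_0|\le\delta$. Take a grid of thresholds with spacing $\delta$, and keep those in
$$[0,f(e_k))\setminus[\varphi_0-\delta,\varphi_0+2\delta].$$
Put all nodes of $\bigcup\mathcal G$ cut by these thresholds into $Y$. The hierarchy and its sweep functions are not changed by these deletions.

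By (5) no central member is cut. For a suitable shift of the grid, the cost is therefore at most $1/\delta$ times the volume of the noncentral members.

The path of a child task lies in the span of one leader. By (5), the values of the present function $\varphi$ on the members of that child differ by at most $\delta$. If one of these members is noncentral, all the values lie strictly on one side of $\varphi_0$. The child then has at most half the volume of the task.

In a task of volume at most 1 we have $f\le1$, and all members are central. A task containing $K$ has volume at least $\mu(K)$. Hence $K$ is noncentral in $O(1+\ln^+\mu(U)-\ln^+\mu(K))$ tasks. This proves the bound on $w(Y)$.

*Step 3: Sections and bags.* For every threshold $t$ used in a task, call $p_{h(t)}$ a **break** of this task and of all its descendants. The breaks divide the path of a task into **sections**. Each section of a child task lies in a unique section of the parent task, called its parent section.

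The sweep function of a task varies by at most $5\delta$ on the edges of one of its sections. Indeed, a half-open interval of length $5\delta$ contains five grid points, and at most four lie in $[\varphi_0-\delta,\varphi_0+2\delta]$.

The **fragments** are the nonlocal members, together with those components of $G[K\setminus Y]$, for local $K$, which have at least two attachments. By Lemma 4(a), a fragment of a local member spans no break of the task where the member is settled. So its attachments lie in a unique section of this task, which we call its **home**.

The **bag** of a section $J$ consists of

- the fragments with home $J$, and
- the fragments attached to an inner node of $J$ whose members are nonlocal or settled at a proper ancestor task.

We add a root bag, consisting of the nonlocal members, as the parent of the sections of all top tasks. By these definitions, a fragment in the bag of $J$ has home $J$ or belongs to the parent bag.

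Any two conflicting fragments share a bag. If one is nonlocal, it lies in the bag of the home of the other. If both are local, their spans share an edge, so their tasks are equal or one is an ancestor of the other. In the first case the homes coincide. In the second, the earlier fragment enters the later one and so lies in the bag of its home.

*Step 4: Choosing sides.* A **link** between members $K,L$ is a set $S$ of length at most $9\delta$, contained in the union of all members, with specified nodes $u\in S\cap K$ and $v\in S\cap L$. We require that $u,v$ lie on the same side in every drawing of $P^\circ\cup S$ as in (4), or on opposite sides in every such drawing. The link is even or odd accordingly. We use three kinds of links.

1. Two conflicting members have an odd link, formed by short overlapping subsets.
2. Two nonlocal members have a link consisting of two nodes. It is even exactly if their types agree.
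3. If $\ell(R_i\cup\dots\cup R_j)\le9\delta$ for paths of a vine, this union links the leaders containing $R_i$ and $R_j$. Its parity is that of $j-i$, since consecutive paths have alternating feet.

Every closed walk of at most nine links has even total parity. To see this, connect consecutive links by paths inside their common members. The union has length at most $90\delta$, so by (4) it has a drawing, in which the walk returns to the side where it started.

For members joined by a walk of at most three links, the parity $\sigma(K,L)$ of such a walk is thus well defined. We have $\sigma(K,K)=0$ and
$$\sigma(K,L)+\sigma(L,L')\equiv\sigma(K,L')\pmod 2 \tag{6}$$
whenever all three terms are defined.

We claim that $\sigma$ is defined for the members of any two fragments in a bag. For the root bag this is clear. Consider a section $J$, and let $W$ be an interval of length $5\delta$ containing the values of $f$ on its edges. If a fragment has home $J$, the span of its member contains an edge of $J$, and by (A) this member equals or conflicts with a leader. By (B), the member of any other fragment in the bag conflicts with a leader that spans an inner node of $J$.

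In both cases (5) shows that the values of $f$ on the span of the leader lie within $2\delta$ of $W$. By (3), any two leaders obtained in this way are equal or joined by a link of the third kind. This proves the claim.

Now color the fragments with 1 and 2, from the root bag downwards. We maintain that two fragments in a bag have equal colors exactly if $\sigma=0$ for their members. In the root bag, color by type. In any later bag, the fragments already colored all lie in the parent bag, so they obey the rule. By (6) the coloring extends to the whole bag. In the end, conflicting fragments of different members have different colors.

Finally, let the sets $K'$ be given. Each of their components receives the color of the fragment containing it. A component lying in no fragment has at most one attachment, and receives color 1.

The components of color $i$ are flat in $C_i$, because for subsets of local members flatness in $C_1$ and in $C_2$ is the same. No two of them overlap. Within one member this follows from the flatness of $K'$, for two nonlocal members it was noted at the start, and otherwise it follows from the coloring. So their union is flat in $C_i$. Gluing the two discs along $P$ completes the proof. □

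### 2.4 Ears which halve the volume

In this subsection $B$ is a compact set with at least two nodes and positive volume. A compact subset of $B$ is **heavy** if its volume exceeds $\mu(B)/2$. Any two heavy sets intersect, and $B$ itself is heavy. We look for a short ear meeting all heavy sets.

Suppose that a node set $S$ meets all sets in some family of heavy sets. Call $u\in S$ **essential** if some set of the family meets $S$ only in $u$. Since heavy sets intersect, we have the following observation.

(L) *Two essential nodes are joined by a path of length at most $2\delta$ which lies in the union of two sets of the family and has no inner node in $S$.*

The first half of the next proof follows the separator arguments of [AST90] and [PRS94]. The second half is a version with bounded length of the construction of a cycle meeting all sets of a bramble [BBR07].

**Lemma 6** *There is a cycle in $G[B]$, possibly a doubled edge, which has length at most $60\delta$ and meets every heavy set.*

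**Proof.** We maintain at most four disjoint and pairwise adjacent trees in $G[B]$, each with at most four leaves and of length at most $6\delta$. Initially there are none. The **core** is the union of the heavy sets avoiding all trees. While the core is nonempty, we proceed as follows.

Discard trees as long as this leaves the core unchanged. For every remaining tree $T_i$ there is then a heavy set $H_i$ which meets $T_i$ and no other tree. Choose a heavy set $H$ avoiding all trees, and a node $z\in H$. In $H\cup H_i$ take a path of length at most $2\delta$ from $z$ to $T_i$, and stop it just before it first reaches $T_i$. In the union of $z$ and these paths, take a minimal tree containing $z$ and their last nodes.

The new tree is disjoint from all old trees and adjacent to each. Four old trees would now give a $K_5$-minor of length at most $32\delta$, contrary to (H). So there are at most three, and we may add the new tree. The core loses $z$.

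When the core is empty, we join the trees into one tree. It meets all heavy sets, has at most 16 leaves, and has length at most $24\delta$.

Delete inessential leaves as long as possible. If at least three leaves remain, join two of them by (L). The cycle so created contains a node of degree at least 3. Deleting a cycle edge at that node gives a tree with fewer leaves which still meets all heavy sets. We repeat this at most 14 times, always deleting inessential leaves, and arrive at a single node or at a path with essential ends.

In the first case take a doubled edge at the node. In the second, close the path to a cycle by (L). The total length is at most $24\delta+15\cdot2\delta$. □

The cycle of Lemma 6 need not be connected to a given cycle $C$ by two short disjoint paths. In that case we can cheaply create a cut node between them.

**Lemma 7** *Let $C$ be a cycle disjoint from $B$. Then one of the following exists.*

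*(a) An ear $P$ of $C$ with $P^\circ\subseteq B$ and $\ell(P)\le70\delta$ which meets every heavy set.*

*(b) A set $X\subseteq B$ with $w(X)\le\mu(B)$, sets $V_1\supseteq V(C)$ and $V_2$ with $V_1\cup V_2=(B\cup V(C))\setminus X$, and a cycle $Z$ in $G[V_2]$ with $\ell(Z)\le70\delta$, such that*

- *$V_1\cap V_2$ is empty or consists of one node of $Z$,*
- *no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$,*
- *neither $V_1$ nor $V_2\setminus V(Z)$ contains a heavy set.*

**Proof.** Let $Z_0$ be the cycle of Lemma 6. If $B$ has no attachment on $C$, then (b) holds with $X=\emptyset$, $V_1=V(C)$, $V_2=B$ and $Z=Z_0$.

Otherwise take a path of length at most $\delta+1$ from a node $q$ of $Z_0$ to a node $a$ of $C$, with all inner nodes in $B\setminus V(Z_0)$. We call it the stem. If every heavy set contains $q$, replace $Z_0$ by the doubled first edge of the stem, let $q$ be the other end of this edge, and shorten the stem accordingly. This may give $q=a$. In all cases $Z_0$ meets every heavy set, and
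$$Z_0-q\text{ meets every heavy set, or some heavy set avoids } q. \tag{7}$$

We need a joining operation. Let $Q_1,Q_2$ be paths which start at distinct nodes of $Z_0$, have no other node on $Z_0$, and are disjoint except possibly for a common last node. Let a family of heavy sets be given. The two starting nodes divide $Z_0$ into two arcs. Extend $Q_1$ backwards through the inner nodes of one arc, and $Q_2$ through those of the other. The extended paths contain $V(Z_0)$, so they meet all sets of the family.

Shorten the extensions as long as one of them has an inessential tip. If one extension vanishes, join $Q_1$ and $Q_2$ by the arc carrying the other. Otherwise join the two tips by (L). We obtain a path between the last nodes of $Q_1$ and $Q_2$, or a cycle if these coincide. It meets all sets of the family and has length at most $\ell(Q_1\cup Q_2\cup Z_0)+2\delta$.

Now work in $G[B\cup V(C)]$. Contract $Z_0-q$ to a node $p_0$, and $C-a$ to a node $p_k$, discarding loops. With the stem we get a path $I=p_0\dots p_k$, where $p_1=q$, $p_{k-1}=a$ and $k\ge2$. Subdivide every other edge between nodes of $I$ by a node of length 0. Let $f$ be the sweep function of $I$ and all nodes outside $I$.

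Suppose first that $f(e_k)\le2\delta$. Lemma 4 gives a vine of length at most $2\delta$, and hence a cycle through $e_1$ and $e_k$. Remove these two edges and undo the contractions and subdivisions. This leaves two disjoint paths from $Z_0$ to $C$. The joining operation, applied to the family of all heavy sets, gives (a).

Suppose now that $f(e_k)>2\delta$. Choose $t\in[\delta,2\delta]$ with $w(X_t)\le\mu(B)/\delta$, and put $X=X_t$ and $h=h(t)$. Then $1\le h<k$. Let $V_2$ consist of $V(Z_0)$, the nodes $p_1,\dots,p_h$, and the original nodes below $t$. Let $V_1$ consist of $V(C)$, the nodes $p_h,\dots,p_{k-1}$, and the original nodes above $t$. Then $V_1\cap V_2=\{p_h\}$. The subdividing nodes are not cut, so Lemma 4(a) shows that no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$.

If $h\ge2$, then $V_1$ avoids $Z_0$ and contains no heavy set. The vine for $h$ has length at most $2\delta$ and lies below $t$. It yields two paths in $G[V_2]$ from distinct nodes of $Z_0$ to $p_h$ which share only $p_h$. Apply the joining operation to the family of heavy sets contained in $V_2$. This gives the required cycle $Z$ in $G[V_2]$.

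If $h=1$, take $Z=Z_0$. It remains to show that $V_1$ contains no heavy set. By (7) we may assume that some heavy set $H$ avoids $q$. It meets $Z_0-q$, and each of its other nodes is reached from $Z_0-q$ by a path in $H$ of length at most $\delta$ which does not return to $Z_0$. Such a path contains no $p_j$ with $j\ge2$, since the first one would give $f(e_j)\le\delta\le t$. Hence all nodes of $H$ outside $Z_0$ are below $t$. So $H$ avoids $V_1$, and since heavy sets intersect, none lies in $V_1$. □

### 2.5 Rounding a fractional solution

**Proof of Theorem 3.** An **instance** $(C,B)$ consists of a cycle $C$ with $\ell(C)\le220\delta$ and a compact set $B$ disjoint from it. Solving it means deleting nodes of $B$ so that the rest is flat in $C$. The instance is **long** if $\ell(C)>150\delta$, and **short** otherwise.

We may assume that $G$ has an edge. Double it to get a cycle $C_0$, and apply Lemma 1 to $V\setminus V(C_0)$. The deleted set has weight at most $M\ln^+M$, and each compact set $K$ gives an instance $(C_0,K)$. No sets overlap on a cycle with two nodes, so solving these instances makes $G$ planar.

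Consider an instance $(C,B)$. If $\mu(B)\le1$ or $|B|=1$, then $B$ is flat by Lemma 3. Otherwise we perform the following round.

*Choice of an ear.* If $B$ has at most one attachment, first replace $C$ by a doubled edge of $C$ containing all attachments. This does not change which subsets of $B$ are flat, and it makes the instance short. For a short instance, apply Lemma 7, and in case (b) delete $X$.

For a long instance put $\theta=\frac23\ell(C)+1$. We choose two attachments such that each of the two arcs between them either has no attachment in its interior, or has an interior of length at most $\theta$.

If no arc between two attachments has an interior longer than $\theta$, any pair will do. Otherwise take an inclusionwise minimal such arc. If its interior contains no attachment, use its ends. If it does, an attachment splits it into two arcs whose interiors have length at most $\theta$. One of these interiors is longer than $\ell(C)/3$, and we use the ends of that arc.

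Join the chosen attachments by an ear $P$ through $B$ with $\ell(P)\le\delta+2$.

*Cutting.* If we have an ear, put $U=B\setminus P^\circ$. In case (b) of Lemma 7, treat the disjoint sets $U=V_1\cap B$ and $U=V_2\setminus V(Z)$ separately.

Let $z$ be the center of $B$. For the potential $d_B(z,\cdot)$, choose a grid of thresholds with spacing 1 which cuts weight at most $\mu(B)$, and delete the cut nodes from $U$. Apply Lemma 1 to the rest of $U$ and delete the resulting set $X$. The compact sets obtained are the **children** of $B$. On each child, $d_B(z,\cdot)$ varies by at most 1.

*Recursion.* Suppose that we have an ear. Condition (4) holds by Lemma 3. Apply Lemma 5 to the children, solve the instances $(C_K,K)$, and delete $Y$ in addition. This solves $(C,B)$.

If $(C,B)$ is short, then $\ell(C_K)\le150\delta+70\delta$, so these are indeed instances. If it is long, we let the local children use the shorter arc. Then for every child
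$$\ell(C_K)\le\theta+\delta+2\le150\delta,$$
so all the new instances are short.

Suppose next that we are in case (b). For the children $K$ in $V_1\cap B$, solve $(C,K)$. By Lemma 3 no two of these children overlap, so the union of their remaining parts is flat in $C$.

For the other children, double an edge of $Z$ and regard the rest of $Z$ as an ear of this doubled edge. Flatness in a doubled edge just means planarity together with that edge, so (4) follows from (H). Apply Lemma 5, solve the instances $(Z,K)$, and delete $Y$. The remaining part of $G[V_2]$ is then planar. It shares at most one node with the first part and has no other connection to it, so it can be inserted into the drawing. This solves $(C,B)$.

*The cost.* We have $b(K)\le\mu(K)$. By Lemmas 1, 5 and 7, the weight deleted in the round for $B$ itself is therefore
$$O\Bigl(\mu(B)+\mu\bigl(B\setminus\textstyle\bigcup K\bigr)\ln^+M+\displaystyle\sum_K\mu(K)\bigl(\ln^+\mu(B)-\ln^+b(K)\bigr)\Bigr),$$
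where $K$ runs over the children. We distribute each term over the nodes of the corresponding set in proportion to their volumes.

The children of an instance are disjoint. So the instances containing a fixed node $v$ form a chain $B_0\supseteq\dots\supseteq B_s$. No child of a short instance is heavy, and the children of a long instance are short. Thus the volume halves at least every second round, and $s=O(1+\ln^+M)$. The total charge to $v$, per unit of volume, is
$$O\Bigl(1+\ln^+M+\sum_{i<s}\bigl(\ln^+\mu(B_i)-\ln^+b(B_{i+1})\bigr)\Bigr).$$

For $i+4\le s$, Lemma 2 gives $\ln^+b(B_{i+1})\ge\ln^+\mu(B_{i+4})-\ln74$. The corresponding terms telescope to at most $4\ln^+M+s\ln74$. There are at most three further terms, each at most $\ln^+M$. Hence every node is charged $O(1+\ln^+M)$ times its volume, and the theorem follows. □

In the next statement, the **elements** of a graph are either its edges or its nodes.

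**Corollary 1** *Let $G$ be a simple graph on $n\ge2$ nodes. Let $y$ assign values in $[0,1]$ to the elements, with sum at least 1 on every Kuratowski subgraph. Let $c\ge0$ and $c^Ty\le\lambda$. Then there is a planarizing set of elements of $c$-weight $O(\lambda\ln n)$. If every nonzero weight is at least 1, there is also one of weight $O(\lambda\ln(\lambda+2))$.*

**Proof.** If $\lambda=0$, delete the elements on which $y$ is positive. Now let $\lambda>0$. We begin with the second statement.

Put $\ell=2\cdot10^4\,y$ and $w=c$. Delete all elements of weight 0 and all elements of length greater than 1. This costs at most $2\cdot10^4\lambda$. If the elements are edges, subdivide each remaining edge by a node carrying its length and weight, and give the original nodes length 0 and weight 1. Then (H) holds and $M\le2\cdot10^4\lambda$. Theorem 3 gives the required set, since it deletes no node of length 0.

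For the first statement, let $N\le n^2$ be the number of elements, and put $c'_e=1+c_eN/\lambda$. Then $c'^Ty\le2N$. By the second statement there is a planarizing set of $c'$-weight $O(N\ln(2N+2))$. Its $c$-weight is at most $\lambda/N$ times as large. □

**Proof of Theorem 1.** Put $y_e=1-\bar x_e$. This vector satisfies the assumption of Corollary 1.

(a) Let $\lambda=c^Ty$. Every planarizing set has weight at least $r$, so $r\le\gamma\lambda\ln(\lambda+2)$ for a sufficiently large constant $\gamma\ge2$. If $\lambda\le r$, this gives $\lambda\ge r/(\gamma\ln(r+2))$. If $\lambda>r$, that bound is trivial.

(b) Suppose that $\hat x\notin\mathcal{PLS}(G)$. Then it violates a valid inequality $c^Tx\le c_0$ with $c\ge0$. Set $c_e=0$ wherever $\hat x_e=0$. The inequality stays valid and violated. Every planarizing set now has weight greater than $c(E)-c^T\hat x=(\gamma\ln n)\,c^Ty$. For sufficiently large $\gamma$ this contradicts Corollary 1. □

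## 3. The algorithm

Let nonnegative integer weights $c$ be given on the edges, or on the nodes, of $G$. Let $\lambda^*$ be the minimum of $c^Ty$ over the vectors $y$ of Corollary 1. This is a lower bound on the weight of every planarizing set.

**Theorem 4** *A planarizing set of weight $O(\lambda^*\ln\min\{n,\lambda^*+2\})$ can be found in deterministic polynomial time.*

Zhao and Xiao [ZX26] recently gave a polynomial algorithm for a fixed number of disjoint paths of minimum total length. After guessing the branch nodes, it separates the Kuratowski inequalities exactly. We do not need that result, because the rounding procedure can supply its own cutting planes, in the manner of [CFLP00].

**Proof.** *Rounding.* All constructions of section 2 take polynomial time. Thresholds and shifts are found by inspecting the ends of the intervals $[f(v)-\ell_v,f(v))$. In Lemma 1 we take an empty cut if there is one, and otherwise minimize $w(X_t)/\mu(K_t\cup X_t)$. Every heavy subset of a set $U\subseteq B$ lies in a heavy set of the form $\operatorname{ball}_U(z,7)$. So cores and essential nodes are found by shortest path computations. Each task settles a member. The recursion has depth $O(1+\ln^+M)$, and the instances on one level have disjoint sets $B$.

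*Cutting plane generation.* Run the procedure on an arbitrary vector $y$ with entries in $[0,1]$ and $c^Ty\le\lambda$. The proofs of correctness and of the cost bound apply (H) only to polynomially many sets, all of which can be constructed. They come from

- the minors in Lemmas 2 and 6,
- the instances at which the recursion stops,
- the short subsets of one or two children used to exclude overlaps or attachments to both arcs, and
- the closed walks of at most nine links in Lemma 5, where we fix one link for each relevant pair of members or of vine paths.

Each use of Lemma 3 requires one set for every component and every pair of components. We test all these sets for planarity. If all are planar, we obtain the planarizing set promised by Corollary 1. Otherwise we obtain a Kuratowski subgraph of $y$-value at most $1/2$, and hence a violated inequality.

*The search.* If the elements of weight 0 form a planarizing set, we are done. Otherwise $\lambda^*\ge1$. For $\lambda=1,2,4,\dots$ apply the ellipsoid method [GLS88] to the Kuratowski constraints, the bounds $0\le y\le1$, and $c^Ty\le\lambda$. Use the procedure above for separation, with whichever of the two bounds of Corollary 1 is smaller. In polynomial time, either some point is rounded successfully or the system is shown to be infeasible. The first success therefore occurs with $\lambda\le2\lambda^*$. □

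For unit weights, linear programming duality identifies $\lambda^*$ with the maximum value of a fractional packing of Kuratowski subgraphs. So if every such packing has value at most $k$, then $O(k\ln(k+2))$ deletions suffice. This holds for edges and for nodes.

The application considered in [JM96] is graph drawing. By [CMS11, Theorem 1], given a planarizing set of $k$ edges in a graph of maximum degree $d$ and crossing number $\operatorname{cr}(G)$, one can find in polynomial time a drawing with $O(d^3k(\operatorname{cr}(G)+k))$ crossings. Since $\lambda^*\le\operatorname{cr}(G)$ for unit edge weights, Theorem 4 gives the following.

**Corollary 2** *A graph of maximum degree $d$ can be drawn in polynomial time with $O\bigl(d^3\operatorname{cr}(G)^2\ln^2(\operatorname{cr}(G)+2)\bigr)$ crossings.*

## 4. Final remarks

In the worst case, the Kuratowski inequalities lose a factor $\Theta(\log n)$ in the deleted weight. For fixed $\varepsilon>0$, all valid inequalities of defect at most $n^{1-\varepsilon}$ together still lose a factor of this order. A relaxation in the edge variables with an asymptotically better guarantee must therefore use inequalities of large defect, such as the Euler inequalities of [JM96] or their generalizations in [CW18].

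Our constants are large, and we make no claim about the practical performance of the algorithm. The lower bound concerns the relaxation and does not exclude better approximations by other methods. We also leave open whether the gap for arbitrary weights is bounded by a constant on graphs excluding a fixed minor.
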